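# CONNECTIVITY VERSUS THE BEST-HIDDEN ENVIRONMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How closely can an environment of $h$ patterns of $N$ bits imitate pure noise, as judged by every neuron with $K$ inputs? For a random environment, Abu-Mostafa showed that what a neuron sees is within expected total variation distance $O(\sqrt{2^K/h})$ of uniform. We show that this square-root law can be beaten at every linear connectivity. For $K=\alpha N$ and any power of two $h$ between $2^K$ and $2^N$, some environment is within $8N^2(2^K/h)^{1/\log_2(4-2\alpha)}$ of uniform on all sets of $K$ coordinates at once. In the other direction, if $K\to\infty$, $K=o(N)$ and $K\le\log_2h=O(K)$, no environment beats the law on all such sets by more than a factor $2^{o(K)}$. The same lower bound shows that an $\epsilon$-almost $K$-wise uniform distribution needs $2^K/(K^{O(1)}\epsilon^2)$ points, provided $K\ge6$, $\epsilon\le1/2$ and $N\ge256K/\epsilon^2$.

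## INTRODUCTION

A neuron that learns by a local rule knows its environment only through the bits it is wired to. Abu-Mostafa [1] proved that when the entropy $\log h$ is well above the connectivity $K$, two random environments look nearly the same to such a neuron. (Logarithms are to base 2.) The expected distance between the two views is at most $\sqrt{2/m}$, where

$$m=h/2^K$$

is the average number of patterns behind each input to the neuron. For a random environment this is the right order, since a count with mean $m$ fluctuates by about $\sqrt m$. Any improvement must therefore come from a different environment.

It is easy to hide from one neuron whose wiring is known. We ask that the environment be hidden from every choice of $K$ inputs, so that the conclusion holds for every architecture, even one selected with the environment in view. Is a random environment then the best possible?

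The answer depends on the fraction of the bits that a neuron reads. Throughout the range of [1] in which entropy exceeds connectivity, where $K$ and $\log m$ are both proportional to $N$, we construct environments that do exponentially better. For example, if a neuron reads half of the bits, $m^{-1/2}$ becomes about $m^{-0.63}$. If the fraction tends to zero, with $\log m$ proportional to $K$, we prove that the exponent $1/2$ cannot be improved. This lower bound allows the patterns to have unequal probabilities.

In the theory of pseudorandomness, an environment within distance $\epsilon$ of uniform on every $K$ bits is called $\epsilon$-almost $K$-wise uniform [2,3]. Random sampling gives one with $O((2^K+K\log N)/\epsilon^2)$ points, and explicit constructions have recently come close to the factor $2^K$ [4]. On the other side, about $2^K$ points are obviously needed. For large $N$, rank arguments give a lower bound of order $K\log(N/K)/(\epsilon^2\log(1/\epsilon))$ [5,6]. Those works also obtain the *product* of $2^K$ and roughly $1/\epsilon^2$, but under the stronger requirement that every single input have probability $(1\pm\epsilon)2^{-K}$. They condition on one value of most of the $K$ bits, and total variation distance does not control any one value. Entropy bounds for exact independence appear in [7,8].

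To our knowledge, it was not known whether the product $2^K/\epsilon^2$ is necessary in total variation. We show that it is, up to a power of $K$, when $N\ge256K/\epsilon^2$. We also show that it is exponentially far from necessary when $K$ and $\log(1/\epsilon)$ are proportional to $N$.

## FORMAL RESULT

An environment is a probability distribution $p$ on $\{0,1\}^N$, with Shannon entropy $H(p)$. A set $e$ of $h$ patterns is identified with the uniform distribution on it, whose entropy is $\log h$. A neuron wired to the coordinates $S$ sees the marginal $\nu_S$ of $p$. Write $u$ for the uniform distribution and

$$d(\nu,\nu')=\frac12\sum_a|\nu(a)-\nu'(a)|.$$

Define the *visibility* of $p$, and its least value over sets of $h$ patterns, by

$$V_K(p)=\max_{|S|\le K}d(\nu_S,u),\qquad V(N,K,h)=\min_{|e|=h}V_K(e).$$

The maximum is attained with $|S|=K$.

Up to a factor of 2, this is the comparison of two environments made in [1], taken over the best wiring. Indeed, draw $e_1,e_2$ independently from any ensemble of $h$-sets in which all patterns are equally likely to be included. By convexity,

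$$E\Big(\max_{|S|=K}d(\nu_{1,S},\nu_{2,S})\Big)\ge V(N,K,h).$$

For the ensemble of translates of an optimal set, the left side is at most $2V(N,K,h)$.

**Theorem.** Let $1\le K<N$ and $2^K\le h\le2^N$. Put $\alpha=K/N$ and $m=h/2^K$.

**1.** If $h$ is a power of two, there is a set $e$ of $h$ patterns with

$$V_K(e)\le 8N^2\,m^{-1/\log(4-2\alpha)}.$$

**2.** Let $w$ be even, with $2\le w\le K/3$ and $\left(\frac{N}{16K}\right)^{w/2}\ge16m$. Every environment with $H(p)\le\log h$ satisfies

$$V_K(p)\ge\Big(\frac{w}{10K}\Big)^{4w}m^{-1/2}.$$

**3.** Let $w$ be even, with $2\le w\le K$ and $\left(\frac{N-K}{4w}\right)^{w/2}\ge8m$. Every environment with $H(p)\le\log h$ satisfies

$$V_K(p)\ge\min\Big(\frac1K,\ \frac{2^{-w}}{16m}\Big).$$

Parts 1 and 2 are the main results. Part 3 is what conditioning as in [5,6] yields when combined with Welch's inequality [9]. We include it because it matches part 1 at high connectivity.

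**Corollary 1.** Let $N\to\infty$, with $h$ a power of two and $\log m/\log N\to\infty$. Define $\gamma\le\infty$ by $V(N,K,h)=m^{-\gamma}$.

**(a)** If $\alpha\to0$ and $\log m=\Theta(K)$, then $\gamma\to1/2$.

**(b)** If $\alpha\to\alpha_o>0$, then $\liminf\gamma\ge1/\log(4-2\alpha_o)>1/2$.

**(c)** If $\alpha\to1$ and $\log m=o(N-K)$, then $\gamma\to1$.

**Corollary 2.** Let $K\ge6$, $0<\epsilon\le1/2$ and $N\ge256K/\epsilon^2$. Every distribution with $V_K(p)\le\epsilon$ is supported on at least

$$\frac{2^K}{2(5K)^{16}\,\epsilon^2}$$

points. If also $\log N\le2^K$, the least number of random bits needed to generate such a distribution is $K+2\log(1/\epsilon)\pm O(\log K)$.

Thus the exponent in part 1 is the true one in the two limits (a) and (c). We do not determine the exponent for fixed $0<\alpha_o<1$.

Before the proofs, here is where the number $4-2\alpha$ comes from. A random linear code with $h$ words looks *exactly* uniform to a given neuron, except with probability at most $1/m$. Unfortunately, a neuron for which it fails sees a gross defect. We limit the damage by cutting the cube into $2^r$ subcubes and thinning each with its own code, so that one failure costs only $2^{-r}$. Cutting along a coordinate that the neuron sees leaves the bound on each piece's failure probability unchanged. Cutting along an unseen coordinate doubles it. If the cuts are well spread, each round multiplies the expected number of failures by $2(\alpha+2(1-\alpha))=4-2\alpha$. We can afford to continue until $(4-2\alpha)^r$ reaches $m$.

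Linear codes also show why part 2 cannot follow from averaging the distance over wirings: that average can be as small as $1/m$. Fix the values of all but two of a neuron's inputs. On the order of $m$ patterns remain, so the correlation of two further bits has mean square at least of order $1/m$. The danger is that this comes from rare large correlations, involving different pairs of bits for different values of the fixed inputs. No single neuron could collect them. We exclude this by showing that the *squared* correlation, as a function of the fixed inputs, is close to a polynomial of low degree. Such a polynomial cannot be concentrated on a very small set.

## APPENDIX

We first establish three lemmas. The first provides the well-spread cuts.

**Lemma 1.** For $0\le r<N$, the cube $\{0,1\}^N$ has a partition into $2^r$ subcubes $C_j$, each defined by fixing a set $R_j$ of $r$ coordinates, such that for every $S$ of size $K$,

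$$\sum_j2^{|R_j\setminus S|}\le2N^2(4-2\alpha)^r.$$

**Proof.** Grow a complete binary decision tree of depth $r$. Each internal node independently queries a coordinate chosen uniformly among those not queried by its ancestors. The leaves define the partition.

Fix $S$. For $|R|\le r$, let $\phi(R)$ be the mean of $2^{|R'\setminus S|}$ over all $r$-sets $R'\supseteq R$. Counting subsets of $R'\setminus S$ by size gives

$$\phi(\emptyset)\le\sum_{i=0}^r\binom ri(1-\alpha)^i=(2-\alpha)^r.$$

For $|R|<r$, the number $\phi(R)$ is the average of $\phi(R\cup\{i\})$ over $i\notin R$. Moreover, $\phi(R\cup\{i\})\le2\phi(R)$. To see this, take a uniform $R'\supseteq R$ and, if it omits $i$, exchange a random element of $R'\setminus R$ for $i$. The result is a uniform $r$-set containing $R\cup\{i\}$, and it has at most one more element outside $S$.

Let $R_y$ be the set of coordinates queried above node $y$, and put

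$$M_\ell=\sum_{y\text{ at depth }\ell}2^{-\ell}\,\frac{\phi(R_y)}{\phi(\emptyset)}.$$

Condition on the queries above depth $\ell$. Then $M_{\ell+1}$ is the sum of the independent variables $Y_y=2^{-\ell}\phi(R_y\cup\{i_y\})/\phi(\emptyset)$, where $i_y$ is the query at $y$. They lie in $[0,2]$, and their means add up to $M_\ell$. For $0<\lambda<1$, convexity and the inequality $\exp(2\lambda)\le(1+\lambda)/(1-\lambda)$ give

$$E\exp(\lambda Y_y)\le1+\frac{\exp(2\lambda)-1}{2}\,E(Y_y)\le\exp\Big(\frac{\lambda}{1-\lambda}E(Y_y)\Big).$$

Taking $\lambda=1/(\ell+2)$ shows that $\exp(M_\ell/(\ell+1))$ is a supermartingale. Since $M_0=1$, Markov's inequality gives

$$\Pr\big(M_r\ge(r+1)(N+1)\big)\le\exp(-N)<2^{-N}.$$

Hence some tree has $M_r\le(r+1)(N+1)\le2N^2$ for every $S$. The sum in the lemma equals $2^r\phi(\emptyset)M_r$. ∎

The second lemma bounds a function by its mean absolute value and the high-order differences of its square. For $g:\{\pm1\}^k\to\mathbb R$, let $\Delta_lg(a)=g(a^{\{l\}})-g(a)$, where $a^Q$ is $a$ with the positions in $Q$ flipped. Put $\Delta_B=\prod_{l\in B}\Delta_l$. For nonempty $B$, let $z_B(a,b)$ agree with $b$ in positions up to $\max B$ and with $a$ afterwards. If $a$ and $b$ are independent and uniform, then $z_B(a,b)$ is uniform.

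**Lemma 2.** Let $1\le t\le k$ and $A=\sum_{i\le t}\binom ki$. For every $f:\{\pm1\}^k\to\mathbb R$ and every $a$,

$$|f(a)|\le2^tA\,E_b|f(b)|+2\sum_{|B|=t}E_b\,\big|\Delta_B(f^2)(z_B(a,b))\big|^{1/2},$$

where $b$ is uniform.

**Proof.** Let $g=f^2$, and let $D$ be the set of positions where $a$ and $b$ differ. Expanding $\prod_{l\in D}(1+\Delta_l)$ gives Newton's formula

$$g(a)=\sum_{B\subseteq D}\Delta_Bg(b).$$

Group the sets of size at least $t$ according to their $t$ smallest elements, and sum each group by the same formula. This yields

$$g(a)=\sum_{B\subseteq D,\ |B|<t}\Delta_Bg(b)+\sum_{B\subseteq D,\ |B|=t}\Delta_Bg(z_B(a,b)).$$

Since the square root is subadditive,

$$|f(a)|\le L(b)+\sum_{|B|=t}|\Delta_Bg(z_B(a,b))|^{1/2},\qquad L(b)=\sum_{|B|<t}\ \sum_{Q\subseteq B}|f(b^Q)|.$$

The mean of $L$ is at most $2^{t-1}A\,E|f|$, so $L(b)\le2^tA\,E|f|$ for at least half of all $b$. Average over those $b$. The average of a nonnegative function over them is at most twice its average over all $b$. ∎

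The third lemma is the only place where entropy enters. A *cell* of $S$ is the set of all patterns having prescribed values on $S$. Put $\xi(C)=\sum_{x\in C}p(x)^2$.

**Lemma 3.** Suppose $H(p)\le\log h$, $V_K(p)\le1/K$ and $|S|=k\le K$. Summing over the cells of $S$ with positive probability,

$$\sum_C\sqrt{\xi(C)}\ge\frac12\sqrt{\frac{2^k}{h}},\qquad\sum_C\frac{\xi(C)}{p(C)}\ge\frac{2^k}{4h}.$$

**Proof.** Let $X$ have law $p$. Couple $X_S$ to a uniform $U$ so that they differ with probability at most $1/K$. Fano's inequality gives $H(U\mid X_S)\le1+k/K\le2$. Hence $H(X_S)\ge k-2$, and

$$H(X\mid X_S)\le\log h-k+2.$$

By Jensen's inequality, $\xi(C)\ge p(C)^2\,2^{-H(X\mid X\in C)}$. A second application of Jensen's inequality bounds the two sums below by $2^{-H(X\mid X_S)/2}$ and $2^{-H(X\mid X_S)}$, respectively. ∎

**Proof of the theorem.**

**1.** Put $\theta=\log(4-2\alpha)\ge1$, $r=\lfloor\theta^{-1}\log m\rfloor$ and $c=N-\log h$. Then $r\le N-K$ and $c\le N-r$. Take the partition of Lemma 1.

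For each $j$ independently, choose a uniform $c\times(N-r)$ matrix $G_j$ of rank $c$ over $\mathbb F_2$, with columns indexed by the coordinates outside $R_j$. Let $e_j$ consist of the patterns in $C_j$ whose free coordinates lie in the kernel of $G_j$. Each $e_j$ has $h2^{-r}$ elements, so $e=\bigcup_je_j$ has $h$.

Fix $S$ of size $K$. Say that $j$ *fails* if the columns of $G_j$ outside $S$ have rank less than $c$. If $j$ does not fail, all assignments to $S\setminus R_j$ have equally many extensions in $e_j$. In that case $e_j$ and $C_j$ have the same marginal on $S$. The marginals of the $C_j$ average to $u$. Therefore, if $F$ is the number of failures,

$$d(\nu_S,u)\le2^{-r}F.$$

There are $N-K-|R_j\setminus S|$ columns outside $S$. For an unrestricted uniform matrix, a union bound over nonzero combinations of rows bounds the failure probability by

$$2^{c-(N-K-|R_j\setminus S|)}=\frac{2^{|R_j\setminus S|}}{m}.$$

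Conditioning on rank $c$ can only lower this probability, because every matrix of smaller rank fails. By Lemma 1,

$$E(F)\le2N^2\,2^{\theta r}/m\le2N^2.$$

Independence gives $E(2^F)\le\exp(2N^2)$, and so

$$\Pr(F\ge4N^2)\le\exp(2N^2)\,2^{-4N^2}<2^{-N}.$$

Some choice of the matrices therefore has $F<4N^2$ for every $S$. For that choice, $V_K(e)\le4N^22^{-r}\le8N^2m^{-1/\theta}$.

**2.** From now on write the bits as $\pm1$, and let $X$ have law $p$. Put

$$\epsilon=V_K(p),\qquad k=K-w,\qquad t=2w\le k.$$

The hypothesis implies $N\ge16K$. Since $(K/w)^w\ge3^{w-1}K/w\ge K$, the claimed bound is at most $1/K$. We may therefore assume $\epsilon\le1/K$.

*Correlations within a set.* For a sequence $T$ of coordinates, let $X^T$ be the product of the corresponding bits, with multiplicity. Let $T$ consist of $w$ independent uniform coordinates. For a set $C$ of patterns, define $v(C)\ge0$ by

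$$v(C)^2=E_T\Big(E_X\big(X^T1_C(X)\big)\Big)^2=\sum_{x,x'\in C}p(x)p(x')\rho(x,x')^w,$$

where $\rho(x,x')=\frac1N\sum_ix_ix_i'$. The first expression shows that $v$ is subadditive on disjoint unions. As $w$ is even, the second shows that $v(C)^2\ge\xi(C)$; this is Welch's argument [9].

Suppose $\sigma$ is a fixed function with $|\sigma|\le1$, and $J$ consists of $n\ge w$ independent uniform coordinates. Since $|\rho|^n\le\rho^w$, the same expansion gives

$$E_J\Big(E_X\big(\sigma(X)X^J1_C(X)\big)\Big)^2\le v(C)^2.\tag{1}$$

Now let $S=(s_1,\dots,s_k)$ be a uniform sequence of distinct coordinates and let $a\in\{\pm1\}^k$ be uniform, with $S,a,T$ independent. Define

$$f_{S,T}(a)=2^k\,E_X\big(X^T\,1(X_S=a)\big).$$

For functions $g$ of $(S,a,T)$ and $q\ge1$, we use the mixed norms

$$\|g\|_q=E_{S,a}\Big(\big(E_T|g|^q\big)^{1/q}\Big).$$

By Lemma 3,

$$Z:=\|f\|_2=E_S\sum_{\text{cells }C\text{ of }S}v(C)\ge\frac12\sqrt{2^k/h}.\tag{2}$$

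*The first and second norms.* Call $(S,T)$ *degenerate* if every coordinate occurring an odd number of times in $T$ belongs to $S$. Otherwise, the function $x\mapsto x^T\operatorname{sgn}f_{S,T}(x_S)$ has mean zero under the uniform distribution. It depends on at most $K$ bits and takes values in $[-1,1]$. Its mean under $p$ is $E_a|f_{S,T}(a)|$, so

$$E_a|f_{S,T}(a)|\le2\epsilon\quad\text{for every nondegenerate }(S,T).\tag{3}$$

Given $S$, let $\delta$ be the probability of degeneracy. Let $\zeta_i=1$ on $S$, and let the other $\zeta_i$ be independent uniform signs. Then $\delta=E\big((\frac1N\sum_i\zeta_i)^w\big)$. A sum of $n$ independent signs has $w$-th moment at most $(wn)^{w/2}$. Minkowski's inequality and the hypothesis on $w$ give

$$\delta\le\Big(\frac kN+\sqrt{\frac wN}\Big)^w\le\Big(\frac{4K}{N}\Big)^{w/2}\le\frac{2^{-w}}{16m}=\frac{2^k}{16h}.$$

Let $f^*$ equal $f$ on nondegenerate pairs and zero on the others. Since $|f_{S,T}(a)|\le2^k\nu_S(a)$, we have $\|f-f^*\|_2\le\sqrt\delta\le Z/2$. Together with (3), this gives

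$$\|f^*\|_1\le2\epsilon,\qquad\|f^*\|_2\ge Z/2.\tag{4}$$

*The fourth norm.* For $B\subseteq\{1,\dots,k\}$ of size $t$, put $\Gamma_B(S,a,T)=|\Delta_B(f_{S,T}^2)(a)|^{1/2}$. The key estimate is

$$\|\Gamma_B\|_4\le3^tZ.\tag{5}$$

To prove it, fix $s_l$ and $a_l$ for all $l\notin B$, and let $C$ be the cell defined by these $k-t$ conditions. Writing $1(X_{s_l}=a_l)=(1+a_lX_{s_l})/2$ for $l\in B$, we obtain

$$f_{S,T}(a)=2^{k-t}\sum_{Q\subseteq B}\kappa_Q\prod_{l\in Q}a_l,\qquad\kappa_Q=E_X\Big(1_C(X)\,X^T\prod_{l\in Q}X_{s_l}\Big).$$

The operator $\Delta_B$ multiplies $\prod_{l\in B}a_l$ by $(-2)^t$ and annihilates every other multilinear monomial in these variables. Hence

$$\Gamma_B^2=2^t\,4^{k-t}\,\Big|\sum_{Q\subseteq B}\kappa_Q\,\kappa_{B\setminus Q}\Big|.\tag{6}$$

Suppose for the moment that the coordinates $s_B=(s_l)_{l\in B}$ are independent and uniform. In each product in (6), one of the two sets has at least $w$ elements; say it is $B\setminus Q$. Condition on $T$ and on $(s_l)_{l\in Q}$. This fixes $\kappa_Q$, while (1) with $\sigma(x)=x^T$ bounds the conditional mean of $\kappa_{B\setminus Q}^2$ by $v(C)^2$. Next, (1) with $\sigma=1$ and $J=(T,(s_l)_{l\in Q})$ bounds the mean of $\kappa_Q^2$ by $v(C)^2$. Thus

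$$E\big(\kappa_Q^2\,\kappa_{B\setminus Q}^2\big)\le v(C)^4.$$

The actual conditional law of $s_B$ is uniform on at least $(N-k)^t\ge(N/2)^t$ sequences. Passing to it multiplies this bound by at most $2^t$. Applying the triangle inequality in $L^2$ to the $2^t$ terms of (6), we get

$$\big(E_{s_B,T}\,\Gamma_B^4\big)^{1/2}\le2^{5t/2}\,4^{k-t}\,v(C)^2.$$

By Jensen's inequality and $2^{5/4}<3$,

$$E_{s_B}\Big(\big(E_T\Gamma_B^4\big)^{1/4}\Big)\le3^t\,2^{k-t}\,v(C).$$

Averaging over $a$ turns $2^{k-t}v(C)$ into the sum of $v$ over the cells of $(s_l)_{l\notin B}$. By subadditivity, this is at most the sum of $v$ over the cells of $S$, for any value of $s_B$. Averaging over $S$ proves (5).

Now apply Lemma 2 to each nondegenerate $f_{S,T}$, and use (3). For all $S,a,T$,

$$|f^*_{S,T}(a)|\le2^{t+1}A\epsilon+2\sum_{|B|=t}E_b\,\Gamma_B\big(S,z_B(a,b),T\big).$$

This is the step that needs the environment to be hidden from every wiring, and not just from an average one. Take the $L^4$ norm in $T$ by Minkowski's inequality, and then average over $S$ and $a$. Since $z_B(a,b)$ is uniform and independent of $(S,T)$, estimate (5) gives

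$$\|f^*\|_4\le2\cdot3^tA\,(\epsilon+Z).\tag{7}$$

*Comparing the norms.* Hölder's inequality, first in $T$ and then in $(S,a)$, gives $\|f^*\|_2^3\le\|f^*\|_1\|f^*\|_4^2$. If $\epsilon\le Z$, then (4) and (7) imply

$$Z^3/8\le2\epsilon\,(4\cdot3^tAZ)^2,$$

that is,

$$\epsilon\ge\frac{Z}{256\cdot9^tA^2}.$$

The last inequality is trivially true if $\epsilon>Z$. By (2),

$$\epsilon\ge\frac{m^{-1/2}}{512\cdot2^{w/2}\cdot9^tA^2}.$$

The standard estimate $A\le(2.72\,k/t)^t$ gives $9^tA^2\le(4.1K/w)^{4w}$. Also, $512\cdot2^{w/2}\le2^{5w}\le2.4^{4w}$. Since $4.1\times2.4<10$, part 2 follows.

**3.** Again assume $\epsilon=V_K(p)\le1/K$. Fix any $S$ of size $k=K-w$. This time, draw the $w$ entries of $T$ independently and uniformly from the coordinates outside $S$. The expansion used for $v(C)$ still applies, with $\rho$ averaged over those coordinates. It gives $E_T\big(E_X(X^T1_C)\big)^2\ge\xi(C)$. Since $|E_X(X^T1_C)|\le p(C)$, Lemma 3 yields

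$$E_T\sum_C\big|E_X(X^T1_C)\big|\ge\sum_C\frac{\xi(C)}{p(C)}\ge\frac{2^k}{4h}.$$

The inner sum on the left is always at most 1. By the argument for (3), it is at most $2\epsilon$ unless $(S,T)$ is degenerate. Degeneracy now has probability at most $(w/(N-K))^{w/2}\le2^k/(8h)$. Hence $\epsilon\ge2^k/(16h)=2^{-w}/(16m)$. ∎

**Proof of Corollary 1.** Since $8N^2=m^{o(1)}$, part 1 gives (b), as well as the lower bounds on $\gamma$ in (a) and (c).

Suppose $K\to\infty$, $K=o(N)$ and $\log m=O(K)$. The least even $w$ with $(N/(16K))^{w/2}\ge16m$ satisfies

$$w\le2+O\big(K/\log(N/K)\big)=o(K).$$

Thus $4w\log(10K/w)=o(K)$, and part 2 gives $V_K(p)\ge2^{-o(K)}m^{-1/2}$ whenever $H(p)\le\log h$. When $\log m=\Theta(K)$, this proves (a).

For (c), put $R=(N-K)/\log m\to\infty$. Let $w$ be the least even integer with $w\ge4\log m/\log R$. Then $w=o(\log m)$. For large $N$ we therefore have $w\le K$ and

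$$\Big(\frac{N-K}{4w}\Big)^{w/2}\ge R^{w/2}\ge m^2\ge8m.$$

Part 3 gives $V(N,K,h)\ge m^{-1-o(1)}$. ∎

**Proof of Corollary 2.** Let $n$ be the size of the support. Since $\epsilon\le1/2$, we have $n\ge2^{K-1}$. Put $h=\max(n,2^K)\le2n$. If $m>1/\epsilon^2$, the bound already holds. Otherwise $N/(16K)\ge16m$, so part 2 applies with $w=2$. It gives $\epsilon\ge(5K)^{-8}m^{-1/2}$, which rearranges to the stated bound.

A generator using $s$ random bits has support of size at most $2^s$, so $s\ge K+2\log(1/\epsilon)-O(\log K)$. Conversely, at most $N^K2^{2^K}$ events depend on only $K$ bits. By Hoeffding's inequality and a union bound, some list of $O((2^K+K\log N)/\epsilon^2)$ patterns, of length a power of two, matches all their uniform probabilities to within $\epsilon$. When $\log N\le2^K$, choosing an entry of this list takes $K+2\log(1/\epsilon)+O(\log K)$ bits. ∎
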